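# FOUR OUTPUTS DECIDE: FISHER CONSISTENCY OF THE STRUCTURED SVM WITH LOSS-COMPATIBLE FEATURES ON $K_{2,3}$-FREE METRICS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $L$ be a metric on a finite output set. The recent counterexamples to Fisher consistency of the structured SVM give every output a free score. In structured prediction the scores are linear in a feature map, and that restriction can restore consistency. We study every feature map that is *loss-compatible*, meaning that the rows of $L$ are among its score vectors.

For every metric, we prove that consistency under any decoder forces $L$ to be modular. If $L$ contains no rescaled copy of $K_{2,3}$, as is the case for all metrics of negative type and so for weighted Hamming losses on arbitrary output sets, we give a complete classification. A consistent decoder exists if and only if $L$ is median, the scores are quadratic in its binary coordinates, and their interaction graph has no *fork*: a connected set of coordinates attached to three pairwise crossing ones. Equivalently, argmax is correct at every fully supported distribution. Equivalently again, the optimal surrogate risk is twice the Bayes risk at every uniform distribution on three or four outputs.

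## 1. INTRODUCTION

1.1. **The surrogate with a feature map.** Let $L$ be a metric on a finite set $\mathcal Y$, with rows $L_y=L(y,\cdot)$. A structured SVM [4, 5] scores an output by $v(y)=\langle\theta,\psi(y)\rangle$ for a fixed feature map $\psi$. Together with the constants, these scores form a linear space $W\subseteq\mathbb R^{\mathcal Y}$. Throughout we assume that $W$ is *loss-compatible*:

$$L_y\in W\qquad\text{for every }y\in\mathcal Y. \tag{1}$$

This is the usual requirement that the loss decompose over the features. It makes loss-augmented inference an instance of ordinary inference.

For $v\in W$ and a distribution $q$ on $\mathcal Y$, put

$$S(v,y)=\max_{y'}\{L(y,y')+v(y')-v(y)\},\qquad R_q(v)=\sum_y q_yS(v,y),\qquad \ell_q(z)=\sum_yq_yL(z,y).$$

Let $H_W(q)$ be the minimum of $R_q$ over $W$ and $V^*(q)$ its set of minimisers. Let $H_L(q)$ and $B(q)$ be the same objects for $\ell_q$ over $\mathcal Y$. The pair $(L,W)$ is *consistent* if some decoder $d\colon W\to\mathcal Y$ satisfies

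$$v\in V^*(q)\implies d(v)\in B(q)\qquad\text{for every }q. \tag{2}$$

Write $I(x,y)=\{z:L(x,z)+L(z,y)=L(x,y)\}$. A *median* of a triple is a common point of its three intervals. The metric is *modular* if every triple has a median, and *median* if every triple has exactly one.

1.2. **The question that is open.** For free scores, $W=\mathbb R^{\mathcal Y}$, Nowak-Vila, Rudi and Bach [3] showed that consistency requires modularity. Fei and Luo [2] showed that argmax can fail on a modular metric, and even on the median metric $\{0,1\}^3$. The paper [1] found a six-output failure with a single Bayes output. It asks what happens on median metrics (its §7.2), and how to decide a whole cone of metrics at once (its §7.1).

These negative results do not transfer to a smaller $W$. The bad score vector on the cube is the parity function. If only affine scores are allowed, the surrogate on the same cube is a sum of three binary hinges and is consistent. The question for the method as it is used is therefore which *pairs* $(L,W)$ are consistent.

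The answer needs some vocabulary. A finite metric is median exactly when it can be written as

$$\mathcal Y\subseteq\{0,1\}^n\text{ closed under coordinatewise majority},\qquad L(x,y)=\sum_ic_i|x_i-y_i|,\quad c_i>0; \tag{3}$$

see [10, 11]. We always delete constant coordinates and merge equal or complementary ones, adding their weights.

Two coordinates *cross* if all four pairs of values occur on $\mathcal Y$. If $i$ and $j$ do not cross, exactly one pair is missing. Then $y_j$ varies on one half $\{y_i=a\}$ and is constant on the other, and we say that $j$ *lies on side $a$ of $i$*. A coordinate *separates* two others if they lie on opposite sides of it.

Call $W$ *quadratic* if its members are polynomials of degree at most two in the coordinates. The product of two non-crossing coordinates is affine on $\mathcal Y$, so we use products of crossing pairs only. Their coefficients are then unique (Lemma 2.4).

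**Definition 1.1.** Let $L$ be median and $W$ quadratic. The *interaction graph* joins coordinates $i$ and $j$ if they do not cross, or if $y_iy_j$ has a nonzero coefficient in some member of $W$. A *fork* consists of a set $T$ of three pairwise crossing coordinates, the *terminals*, and a set $X$ of other coordinates such that:

- every terminal has a neighbour in $X$;
- $X$ is connected by edges whose ends no terminal separates.

1.3. **Results.** Theorem 3.1 shows, for every metric, that no loss-compatible feature map and no decoder can rescue a non-modular loss. Call $L$ *$K_{2,3}$-free* if no five outputs carry a multiple of the shortest-path metric of $K_{2,3}$. Every metric of negative type is $K_{2,3}$-free (Lemma 3.2). This includes Hamming, Kendall, tree and Euclidean distances on arbitrary output sets.

**Theorem 1.2** (classification)**.** *Let $L$ be a $K_{2,3}$-free metric and let $W$ be loss-compatible. The following are equivalent.*

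(a) *$(L,W)$ is consistent.*

(b) *$\arg\max v\subseteq B(q)$ for every fully supported $q$ and every $v\in V^*(q)$.*

(c) *$H_W(q)=2H_L(q)$ for every $q$.*

(d) *$H_W(q)=2H_L(q)$ whenever $q$ is uniform on three or four outputs.*

(e) *$L$ is median, $W$ is quadratic, and there is no fork.*

*When they hold, some decoder satisfies $\ell_q(d(v))-H_L(q)\le R_q(v)-H_W(q)$ for all $q$ and all $v\in W$.*

Condition (d) takes $O(|\mathcal Y|^4)$ linear programs to test. Given the interaction graph and the sides, a fork is found by $O(n^3)$ connectivity tests, even when $\mathcal Y$ is exponentially large. The weights $c_i$ do not occur in (e), so one test decides a whole cone of median metrics. Section 7 applies the theorem to label hierarchies and matchings.

1.4. **What is not claimed.** Modular metrics containing $K_{2,3}$ are not classified; they are the only metrics that Theorems 1.2 and 3.1 leave undecided. Nothing is proved without (1). Full support cannot be dropped from (b), as the three-leaf star of [2] shows. The decoder in the last sentence of Theorem 1.2 is not claimed to be efficient on exponentially large output sets.

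1.5. **Related work.** The transport dual and the necessity of modularity for free scores are from [3]. Fei and Luo [2] prove (b) for trees and rectangles with free scores. For free scores on median graphs without a cube, (c) follows from the pairing theorem of McMorris, Mulder and Roberts [8]; see also [9]. Score spaces containing the rows of the loss are studied for the quadratic surrogate by Osokin, Bach and Lacoste-Julien [6]. That matching Bayes risks yield a consistent decoder is part of the embedding theory of Finocchiaro, Frongillo and Waggoner [7]. One step of §3 is the planar case of the antipodality argument of Danzer and Grünbaum [14].

## 2. Preliminaries, and the balanced-coupling certificate

This section collects standard facts in the form used later. An arc $x\to y$ is *$v$-tight* if $y$ maximises $L_x+v$. A *balanced coupling* of $q$ is a random pair of outputs $(Y,Y')$ with $Y\sim q$ and $\mathbb E\,w(Y')=\mathbb E\,w(Y)$ for all $w\in W$. For free scores this is the self-coupling of [1, 2, 3].

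**Proposition 2.1** (duality)**.** *$H_W(q)$ is the maximum of $\mathbb E\,L(Y,Y')$ over balanced couplings of $q$, and is at most $2H_L(q)$. A score $v\in W$ and a balanced coupling are both optimal if and only if the coupling uses only $v$-tight arcs.*

*Proof.* We have $R_q(v)\ge\mathbb E[L(Y,Y')+v(Y')-v(Y)]=\mathbb E\,L(Y,Y')$, with equality exactly when the arcs are tight. The two problems are dual linear programs, so their optima agree. Finally, $\mathbb E\,L(Y,Y')\le\mathbb E\,L_z(Y)+\mathbb E\,L_z(Y')=2\ell_q(z)$ by (1). □

The *level set* $\Gamma_v=\{q:v\in V^*(q)\}$ is thus a polytope that depends only on the $v$-tight arcs. There are finitely many level sets, and so

$$V^*(q')\subseteq V^*(q)\qquad\text{for all }q'\text{ close enough to }q. \tag{4}$$

**Lemma 2.2** (generic distributions)**.** *If a decoder satisfies* (2) *at every fully supported $q$ with a single Bayes output, then $(L,W)$ is consistent.*

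*Proof.* The full-dimensional level sets cover the simplex. Given $v$ with $\Gamma_v\neq\emptyset$, choose a full-dimensional $\Gamma_{v'}$ containing a relative interior point of $\Gamma_v$. The linear function $q\mapsto R_q(v')-R_q(v)$ is nonnegative on $\Gamma_v$ and zero at that point, so $\Gamma_v\subseteq\Gamma_{v'}$. The output $d(v')$ is Bayes on a dense subset of $\Gamma_{v'}$, hence on all of it. Decode $v$ to $d(v')$. □

Identify each output with its evaluation functional on $W$, and let $P$ be their convex hull. By (1), the outputs are distinct vertices of $P$. A *face* is the set of maximisers of some $w\in W$, that is, the vertex set of a face of $P$. A face of a face is a face.

**Lemma 2.3** (faces)**.** *Let $F$ be a face. For $q$ supported on $F$, the value $H_W(q)$ is unchanged when $L$ and $W$ are restricted to $F$. Every score of the restricted pair extends to a member of $W$ that is optimal at every $q$ where the restricted score is.*

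*Proof.* Let $F=\arg\max w$. A balanced coupling of $q$ has $\mathbb E\,w(Y')=\max w$, so it stays in $F$. For large $N$, the score $v+N(w-\max w)$ agrees with $v$ on $F$, and its tight arcs from $F$ end in $F$. Apply Proposition 2.1. □

For a median metric in the form (3), write $p_i=\Pr_q(Y_i=1)$, and call $i$ *tied* if $p_i=\frac12$.

**Lemma 2.4** (median sets)**.** *Let $\mathcal Y$ be as in* (3).

(i) *A partial assignment extends to an output if each of its restrictions to at most two coordinates does.*

(ii) *If $k$ separates $i$ from $j$, then $i$ and $j$ do not cross, and $j,k$ lie on the same side of $i$.*

(iii) *If $k\notin A$ separates no two members of $A$, then some half $\{y_k=a\}$ has the same projection onto $A$ as $\mathcal Y$. Any pairwise crossing coordinates are the directions of a subcube contained in $\mathcal Y$.*

(iv) *A function whose alternating sum vanishes on every $(r+1)$-dimensional subcube of $\mathcal Y$ is a polynomial of degree at most $r$.*

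(v) *$B(q)$ is the set of outputs agreeing with every strict coordinate majority, and $H_L(q)=\sum_ic_i\min(p_i,1-p_i)$.*

*Proof.* (i) is the theorem of Baker and Pixley [12], applied to a projection of $\mathcal Y$.

(ii) Say $y_i=a$ on $\{y_k=1\}$ and $y_j=b$ on $\{y_k=0\}$. Then $y_i\ne a$ forces $y_k=0$ and $y_j=b$.

(iii) Choose a half on which every member of $A$ varies, and use (i). By (ii), crossing coordinates are never separated, so the other coordinates can be fixed one after another.

(iv) Induct on $n$; for $r=-1$ the claim is that the function is zero. Take a half that is minimal under inclusion, say $\{y_k=1\}$. No coordinate lies on side 1 of $k$. By (i), setting $y_k$ to 0 therefore turns any output $y$ into an output $y^0$. In
$$w(y)=w(y^0)+y_k\,\big(w(y)-w(y^0)\big),$$
induction gives degree at most $r$ for $w$ on $\{y_k=0\}$, and at most $r-1$ for the difference on $\{y_k=1\}$.

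(v) is the majority rule of [13]. Two events of probability above $\frac12$ meet, so by (i) some output agrees with all strict majorities. □

By (iii), each coordinate $i$ is the only difference between some two outputs $z,z'$. Since $L_z-L_{z'}=\pm c_i(2y_i-1)$, condition (1) says exactly that $W$ contains the affine functions. Also by (iii), each crossing pair spans a square, on which the coefficient of $y_iy_j$ can be read off.

Call a score *ambiguous* if, for some $i$, it is optimal both at a distribution with $p_i<\frac12$ and at one with $p_i>\frac12$. By (v) and Lemma 2.3, an ambiguous score on any face rules out consistency.

## 3. Modularity is necessary for every loss-compatible feature map

With free scores, any triple can be isolated by lowering all other scores. With features, only faces can be isolated. We show that some triple without a median is a face.

**Theorem 3.1.** *Let $L$ be a metric that is not modular, and let $W$ be loss-compatible. Then some face consists of three outputs without a median. The pair $(L,W)$ is not consistent, and $H_W<2H_L$ at the uniform distribution on that face.*

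*Proof.* Choose a triple $(x,y,u)$ without a median, with $D=L(x,y)$ least. Call $t$ *bad* if $(x,y,t)$ has no median, and *good* otherwise. A bad $t$ lies outside $I(x,y)$ and has $|L(x,t)-L(y,t)|<D$.

*Step 1: the interval.* For $z\in I(x,y)\setminus\{x,y\}$ we claim

$$L(u,z)=L(u,x)+L(x,z)=L(u,y)+L(y,z). \tag{5}$$

By minimality $(x,z,u)$ has a median $m$. If $m\neq x$, then $(m,y,u)$ also has a median. Since $m\in I(x,y)\cap I(x,u)$, that point is a median of $(x,y,u)$, which is impossible. So $m=x$, giving the first equality. The second is symmetric.

*Step 2: a face of bad points.* Put
$$f=L_x+L_y-D,\qquad h=L_u+\alpha L_x+\beta L_y,$$
where $\alpha+\beta=1$ and $h(x)=h(y)$. As $u$ is bad, $\alpha,\beta>0$. Moreover
$$h(x)=\alpha h(x)+\beta h(y)=h(u)+2\alpha\beta D>h(u).$$
For $z$ as in (5),
$$h(z)=h(u)+2\alpha L(x,z)+2\beta L(y,z)>h(x).$$
If $t$ is good and $m$ is a median of $(x,y,t)$, the triangle inequality gives $h(t)\ge h(m)\ge h(x)$.

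Let $\lambda$ be least with $h-h(x)+\lambda f\ge0$. It exists because $f>0$ off $I(x,y)$, and it is positive because $h(u)<h(x)$. The zero set of this function is a face. It consists of $x$, $y$ and one or more bad points. Within it, $f$ exposes the edge $\{x,y\}$. Hence some two-dimensional face $F$ contains this edge and has all its other vertices bad.

*Step 3: $F$ is a triangle.* Otherwise $F$ has distinct vertices $x,y,t,s$ in this cyclic order. The diagonals meet, so in $P$
$$ax+(1-a)t=by+(1-b)s\qquad\text{for some }a,b\in(0,1).$$
Evaluating $L_x-L_y$, and using that $s,t$ are bad, gives $a+b<2-a-b$. Evaluating $L_s-L_t$ gives $2-a-b\le a+b$. This is a contradiction.

*Step 4.* The restriction of $W$ to the triangle $F$ is $\mathbb R^F$. Write $L(s,s')=r_s+r_{s'}$ for distinct $s,s'\in F$, and put $v(s)=-r_s$. All six arcs between distinct points of $F$ are tight. So $v$, extended by Lemma 2.3, is optimal at the uniform distribution on each pair in $F$. The Bayes sets of these distributions are the three intervals, which have no common point. Thus $v$ cannot be decoded.

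At the uniform distribution on $F$, we have $H_W=\frac23\sum_sr_s$. On the other hand $\sum_sL(z,s)>\sum_sr_s$ for every $z$, since equality would make $z$ a median. □

**Lemma 3.2** (classical)**.** *A $K_{2,3}$-free modular metric is median. Every metric of negative type is $K_{2,3}$-free.*

*Proof.* Let $m\ne m'$ be medians of $y_1,y_2,y_3$, with $L(m,m')=2r$. Let $t_i$ be a median of $(m,m',y_i)$. Since $L(m,y_i)=L(m',y_i)$, the point $t_i$ is at distance $r$ from $m$ and $m'$. Since $m\in I(y_i,y_j)$, we have $L(t_i,t_j)=2r$. These five points form a rescaled $K_{2,3}$.

Negative type means $\sum b_xb_yL(x,y)\le0$ whenever $\sum b_x=0$. On $K_{2,3}$ this fails for $b=(3,3,-2,-2,-2)$. □

In §§4–6 the metric is median, in the form (3).

## 4. Fork-free pairs are consistent

If $Y_i$ and $Y_i'$ have the same law, then

$$\Pr(Y_i=Y'_i=1)-\Pr(Y_i=Y'_i=0)=2p_i-1. \tag{6}$$

Call such a pair $(Y,Y')$ *opposing* if $\Pr(Y_i\ne Y_i')=2\min(p_i,1-p_i)$ for every $i$. For any $z\in B(q)$, this says that $Y_i=Y_i'\neq z_i$ never happens. An opposing pair always flips the tied coordinates. By Proposition 2.1 and Lemma 2.4(v), $H_W(q)=2H_L(q)$ if and only if $q$ has an opposing balanced coupling.

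**Theorem 4.1.** *If $W$ is quadratic and there is no fork, then $H_W=2H_L$.*

*Proof.* We prove the following by induction on $n$. Let $G$ be a graph on the coordinates that contains all non-crossing pairs and has no fork. Then every $q$ has an opposing pair in which $Y$ and $Y'$ have the same law on each vertex and each edge of $G$. When $G$ is the interaction graph, such a pair is balanced.

Fix $z\in B(q)$. Within the polytope $\{q:z\in B(q)\}$, the requirements are preserved by mixing. So we may assume that $q$ is a vertex of that polytope. Then the constants and the tied coordinates span all functions on the support of $q$.

Group the tied coordinates into classes that are equal or complementary on the support. If there are $r$ classes, the support has at most $r+1$ points. Two tied coordinates from different classes take all four pairs of values on the support, because all their margins are $\frac12$. In particular $r\ne2$. If $r\le1$, then $q$ is a point mass or is uniform on two outputs, and the identity or the swap is the required pair.

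Otherwise there are three tied, pairwise crossing coordinates $T=\{1,2,3\}$. Delete from $G$ the set $T$ and all edges whose ends a member of $T$ separates. As there is no fork, the remaining components can be grouped into sets $X_1,X_2,X_3$ such that $t$ has no neighbour in $X_t$. Put $V_t=X_t\cup(T\setminus\{t\})$.

The projection of $\mathcal Y$ onto $V_t$ is majority-closed, has fewer coordinates, and has no fork in the induced graph. Induction gives a partner for the projection of $Y$. Draw the three partners independently given $Y$. Each flips the members of $T$ that it contains, so they agree on overlaps and combine into one vector $Y'$.

We check that $Y'\in\mathcal Y$ by Lemma 2.4(i). An edge $ij$ of $G$ that lies in no $V_t$ has $i\in X_t$ and $j\in X_{t'}$ with $t\neq t'$, and some $s\in T$ separates $i$ from $j$. This $s$ is adjacent to both, so it belongs to $V_t$ and $V_{t'}$. One of $i,j$, say $j$, is constant on $\{y_s=Y'_s\}$, and $Y'_j$ has that constant value. An output matching $Y'$ on $\{i,s\}$ therefore matches it on $\{i,j\}$. All other pairs lie in some $V_t$ or cross. Hence $Y'\in\mathcal Y$.

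The pair is opposing and has the right law on each edge inside a $V_t$. Every other edge is a non-crossing pair, whose joint law is determined by its two margins. □

**Proposition 4.2** (decoding)**.** *If $H_W=2H_L$, then condition* (b) *and the regret bound of Theorem 1.2 hold.*

*Proof.* Fix $v\in W$. Since $R_q(v)\ge2\min_z\ell_q(z)$ for every $q$, the minimax theorem gives a distribution $\mu$ with $S(v,\cdot)\ge2\ell_\mu$. Choose $d(v)\in B(\mu)$.

By Lemma 2.4(v), the regret $\ell_q(z)-H_L(q)$ is the sum of $c_i|2p_i-1|$ over the coordinates where $z$ takes the minority value. Each coordinate value of $d(v)$ has $\mu$-probability at least $\frac12$. Therefore
$$\ell_q(d(v))-H_L(q)\le2\,\mathbb E_{z\sim\mu}\big[\ell_q(z)-H_L(q)\big]\le R_q(v)-H_W(q).$$

Now let $q$ be fully supported and $v\in V^*(q)$. The right side is zero, so $\mu$ is supported on $B(q)$ and $S(v,\cdot)=2\ell_\mu$. Let $x\notin B(q)$, and let $z\in B(q)$ be nearest to $x$. For $z'\in B(q)$, the majority of $x,z,z'$ lies in $B(q)\cap I(x,z)$, so it equals $z$. Thus $z\in I(x,z')$, and
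$$S(v,x)=S(v,z)+2L(x,z).$$
The triangle inequality gives $S(v,x)+v(x)\le S(v,z)+v(z)+L(x,z)$. Hence $v(z)\ge v(x)+L(x,z)$, and $x$ does not maximise $v$. □

## 5. An obstruction to every decoder

A gap between $H_W$ and $2H_L$ does not by itself exclude a consistent decoder. The next lemma turns a third-order interaction into an ambiguous score.

Distinguish three coordinates $1,2,3$. For $\epsilon\in\{0,1\}^3$, let $\bar\epsilon$ be its complement. The *fibre* $\mathcal Y_\epsilon$ is the set of outputs that begin with $\epsilon$. Put $\|y\|=\sum_{j>3}c_jy_j$, and call two outputs *disjoint* if no coordinate $j>3$ equals 1 in both.

**Lemma 5.1** (eight-output obstruction)**.** *Suppose outputs $y^\epsilon\in\mathcal Y_\epsilon$ satisfy the following.*

(O1) *$y^\epsilon$ and $y^\delta$ are disjoint whenever $\epsilon$ and $\delta$ differ in at least two places.*

(O2) *Some $w\in W$ is maximised on each fibre at $y^\epsilon$, and $\sum_\epsilon(-1)^{\epsilon_1+\epsilon_2+\epsilon_3}w(y^\epsilon)\ne0$.*

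(O3) *If $v\in W$ makes all eight arcs $y^\epsilon\to y^{\bar\epsilon}$ tight, then each $y^\epsilon$ maximises $v+\|\cdot\|$ on its fibre.*

*Then there is an ambiguous score, and $H_W<2H_L$ at a uniform distribution on four outputs.*

*Proof.* Let $\rho$ be uniform on the eight outputs. Let $\tau$ be uniform on the parity class with the larger sum of $w$. At $q^0=(1-\sigma)\rho+\sigma\tau$, with $0<\sigma\le1$, coordinates $1,2,3$ are tied. By (O2), a coupling of $q^0$ that always flips all three has $\mathbb E\,w(Y')<\mathbb E\,w(Y)$, so it is not balanced. Taking $\sigma=1$ gives $H_W(\tau)<2H_L(\tau)$.

*Step 1: tight arcs and steep edges.* By (O1), the score $-\sum_jc_jy_j$ makes the eight antipodal arcs tight. These arcs form a balanced coupling of $\rho$. So $V^*(\rho)$ is exactly the set of scores that make them tight.

For such a score put $\hat v(\epsilon)=v(y^\epsilon)+\|y^\epsilon\|$. Let $L_3$ be the weighted Hamming distance on the first three coordinates. By (O3), for $x\in\mathcal Y_\delta$,

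$$L(y^\epsilon,x)+v(x)\le\|y^\epsilon\|+L_3(\epsilon,\delta)+\hat v(\delta). \tag{7}$$

By (O1), equality holds when $x=y^\delta$ and $\delta$ differs from $\epsilon$ in at least two places. Comparing the antipodal arcs with these arcs shows that $\hat v$ changes by at most $c_i$ along any edge of the cube in direction $i$. Call the edge *steep* if the change is exactly $c_i$.

If $y^\epsilon\to x\in\mathcal Y_\delta$ is tight, (7) gives $\hat v(\delta)-\hat v(\bar\epsilon)\ge L_3(\bar\epsilon,\delta)$. So $\hat v$ increases steeply along a shortest path from $\bar\epsilon$ to $\delta$. In particular:

(∗) if a tight arc from some $y^\epsilon$ keeps coordinate $i\le3$ at the value $a$, then some edge in direction $i$ is steep and increases towards $a$.

*Step 2: two scores across a tie.* Fix $\sigma$ so small that $V^*(q^0)\subseteq V^*(\rho)$, using (4). An optimal coupling of $q^0$ sometimes keeps one of the three coordinates, say coordinate 1. By (6), it sometimes keeps it at 0 and sometimes at 1. By (∗), every $v\in V^*(q^0)$ has two distinct steep edges in direction 1.

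Work in the simplex of distributions on the eight outputs, and let $\mathcal H$ be its hyperplane $p_1=\frac12$. Choose $q\in\mathcal H$ near $q^0$ such that:

- $V^*(q)\subseteq V^*(q^0)$;
- coordinates 2 and 3 are not tied;
- every level set containing $q$ contains a neighbourhood of $q$ in $\mathcal H$.

The last two conditions exclude only finitely many sets of lower dimension.

As the level sets are finite in number and closed, there are $v^+,v^-\in V^*(q)$ that are also optimal at points of this simplex with $p_1>\frac12$ and $p_1<\frac12$ respectively. Their risks agree on an open part of $\mathcal H$. With $s_i=(-1)^{\epsilon_i}$, this means that for some $\kappa$,

$$S(v^+,y^\epsilon)-S(v^-,y^\epsilon)=\kappa s_1. \tag{8}$$

If $\kappa=0$, then $v^+$ is ambiguous. We show that $\kappa\ne0$ is impossible.

*Step 3.* Put $g=\hat v^+-\hat v^-$. The antipodal arcs are tight for both scores, so (8) reads $g(\bar\epsilon)-g(\epsilon)=\kappa s_1$. This fixes the odd part of $g$, and
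$$g=g_0-\tfrac\kappa2s_1+J_{12}s_1s_2+J_{13}s_1s_3+J_{23}s_2s_3 .$$
The midpoint of $v^+$ and $v^-$ lies in $V^*(q)$. An edge that is steep for the midpoint is steep in the same sense for both scores. So $g$ is equal at its two ends.

By (6), an optimal coupling of $q$ sometimes keeps coordinate 2 and sometimes keeps coordinate 3. By (∗), the midpoint has steep edges in both directions. These give $|J_{12}|=|J_{23}|=|J_{13}|$. Its two steep edges in direction 1 give
$$J_{12}s_2+J_{13}s_3=\kappa/2$$
at two distinct points $(s_2,s_3)$. When $|J_{12}|=|J_{13}|$, the left side takes each nonzero value at most once. Hence $\kappa=0$. □

Two kinds of pair with quadratic $W$ will be needed.

- A *claw* has $\mathcal Y=\{0,1\}^4$, with coordinate 4 adjacent to the other three.
- A *fan* has pairwise crossing coordinates $1,2,3$, and remaining coordinates $j_1,\dots,j_m$, with $m\geq1$, all on side 0 of coordinate 2. Apart from edges at 2 and possibly the edge $13$, its interaction graph is the path $1,j_1,\dots,j_m,3$. The edges of this path are its *links*.

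**Proposition 5.2.** *Lemma 5.1 applies to $\{0,1\}^3$ with a non-quadratic $W$, to every claw, and to every fan.*

*Proof.* On $\{0,1\}^3$ the fibres are points, and any non-quadratic $w$ satisfies (O2). In the other cases, note that (O3) holds at $\epsilon$ whenever $\|y^{\bar\epsilon}\|=0$, because then $L(y^{\bar\epsilon},\cdot)$ is $\|\cdot\|$ plus a constant on $\mathcal Y_\epsilon$.

*Claws.* Choose $w$ in which $y_1y_4$, $y_2y_4$ and $y_3y_4$ all have nonzero coefficients. Complement coordinates among $1,2,3$ to make these coefficients negative. Adjust the coefficient of $y_4$ to a small $\eta>0$. The fibre maximisers are $y^{000}=(000,1)$ and $y^\epsilon=(\epsilon,0)$ for $\epsilon\neq000$. They satisfy (O1), and the sum in (O2) is $\eta$.

Only the fibre $111$ remains for (O3). The function $A(\epsilon)=v(\epsilon,1)+c_4-v(\epsilon,0)$ is affine. The other fibres give $A(000)\ge0$ and $A(100),A(011)\le0$. So $A(111)=A(100)+A(011)-A(000)\le0$.

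*Fans.* Complement the $j_a$ so that they vanish on $\{y_2=1\}$. By Lemma 2.4(iii), every $(\epsilon,0,\dots,0)$ is an output. Choose $w$ with a nonzero coefficient on every crossing link.

Call a link $ij$ *repulsive* if its coefficient is negative or its missing pair of values is $(1,1)$. Give it the penalty $\pi=y_iy_j$. After complementing 1 and 3 if necessary, both end links are repulsive. Every other link has a positive coefficient or misses $(0,1)$ or $(1,0)$. Give such a link the penalty $\pi=|y_i-y_j|$.

The repulsive links cut $j_1,\dots,j_m$ into consecutive blocks, numbered $1,\dots,r$. Let $N(y)$ count the blocks whose first coordinate is 1. By adding an affine function we may assume
$$w=Q(y_1,y_2,y_3)-\sum_{\text{links }e}\gamma_e\pi_e+\eta N,$$
where $Q$ is quadratic, every $\gamma_e>0$, and $\eta>0$ is small.

Every penalty-free vector with $y_2=0$ is an output, by Lemma 2.4(i). On a fibre with $\epsilon_2=0$, maximising $w$ therefore means switching on as many whole, pairwise non-consecutive blocks as possible. Block 1 is forbidden if $\epsilon_1=1$, and block $r$ is forbidden if $\epsilon_3=1$. For $y^\epsilon$, take all permitted odd blocks when $\epsilon_1=0$, and all permitted even blocks when $\epsilon_1=1$. The fibres with $\epsilon_2=1$ are points.

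Outputs with different $\epsilon_1$ are disjoint, and $\|y^\epsilon\|=0$ when $\epsilon_2=1$. This gives (O1) and (O3). Changing $\epsilon_3$ removes block $r$ for exactly one value of $\epsilon_1$, so the sum in (O2) is $\pm\eta$. □

## 6. Every fork reduces to a claw or a fan

A majority-closed face is again of the form (3), and the restriction of a quadratic space to it is quadratic.

**Theorem 6.1.** *If $W$ is quadratic and there is a fork, then some majority-closed face is a claw or a fan.*

*Proof.* Replace $\mathcal Y$ by a majority-closed face that has a fork and as few coordinates as possible. By Lemma 2.4(iii):

(P) every coordinate outside a fork separates two members of that fork.

Otherwise that coordinate could be fixed without changing the fork. Choose a fork $(T,X)$ with $|X|$ least.

*Step 1: the shape of $X$.* Suppose $|X|\ge2$. Let $G_X$ be the graph on $X$ formed by the edges that no terminal separates. By minimality, each non-cut vertex of $G_X$ is the only neighbour in $X$ of some terminal. So there are two or three non-cut vertices.

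Suppose there are three, $j,j',j''$. Each terminal then has one neighbour in $X$, and separates no edge of $X$. If $j$ separated no two members of $X$, it could replace its terminal, giving a fork on $X\setminus\{j\}$. So each of $j,j',j''$ separates two members of $X$, and has degree at least two in $G_X$.

By minimality, $X$ is the union of a shortest path from $j'$ to $j''$ and a shortest path from $j$ to it. The degree bounds force the second path to be a single edge, and then force $j'$ to be adjacent to $j$. By symmetry $X$ is the triangle $\{j,j',j''\}$. Each of its vertices separates the other two, contrary to Lemma 2.4(ii).

So there are two non-cut vertices, and $G_X$ is a path $j_1,\dots,j_m$. Name the terminals so that $j_1$ is the only neighbour of 1 in $X$, and $j_m$ the only neighbour of 3. Only terminal 2 can separate two members of $X$. A member of $X$ that crosses 2 therefore has no neighbours in $X$ beyond those on the path, and so separates no edge of the path.

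After reversing the path if necessary, 2 has a neighbour in $X\setminus\{j_1\}$. If $j_1$ crossed 2, it could replace terminal 1 and give a smaller fork. So $j_1$ lies on a side of 2, say side 0. Suppose $j_a$ is the first vertex not on side 0. It crosses 2, since $j_{a-1}j_a$ is an edge of $G_X$. Then $\{1,2,j_a\}$ and $\{j_1,\dots,j_{a-1}\}$ form a smaller fork. Hence all of $X$ lies on side 0 of 2.

If $|X|=1$ and its member crosses every terminal, then (P) leaves no other coordinate, and we have a claw. In every other case $T\cup X$ has the shape of a fan. Write $j_0=1$ and $j_{m+1}=3$. It remains to show that there are no further coordinates.

*Step 2: two observations.* First, every fork contains 1, 2 and 3 among its members. Indeed, let $t$ be one of them. The members of $X$ that do not cross $t$ lie on one side of it. If a coordinate $k$ outside $T\cup X$ does not cross $t$, then by (P) it separates $t$ from a member of $X$. By Lemma 2.4(ii), $k$ lies on that same side. So $t$ separates nothing, and (P) applies.

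Second, any walk from 1 to 3 with at least one inner vertex, all inner vertices being on side 0 of 2, contains a fork with terminals $1,2,3$. Take a shortest such walk among its vertices. An inner edge separated by 1 or 3 would allow a shortcut.

*Step 3: an outside coordinate.* Choose a subcube in directions $1,2,3$, and complement the other coordinates so that they vanish on it. No terminal lies on side 1 of a non-terminal. For non-terminals, $j$ lies on side 1 of $k$ exactly when $y_j\le y_k$ on $\mathcal Y$.

Suppose there is a coordinate outside $T\cup X$. By (P), a member of $X$ lies on its side 1. Following a saturated chain of this order, we find $j=j_a\in X$ and $k\notin T\cup X$ with $y_j\le y_k$ and no coordinate strictly between them. We need two facts about $k$.

(α) *If $k$ crosses 2, it crosses neither 1 nor 3.* Suppose it crosses 1 and 2. By (P), it separates a link $j_bj_{b+1}$ with $b\ge1$. For the least such $b$, the sets $\{1,2,k\}$ and $\{j_1,\dots,j_b\}$ form a fork without 3. This contradicts Step 2. The other case is symmetric.

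(β) *Some $j_b$, with $0\le b\le m+1$, lies on side 0 of $k$.* Otherwise $k$ crosses 1 and 3 and separates no link. Then $\{1,k,3\}$ and $X$ form a fork without 2.

As $k$ separates $j_b$ from $j$, they are adjacent. By symmetry let $b=a+1$. Any member of $X$ on side 1 of $k$ is likewise adjacent to $j_{a+1}$. So it is either $j$ or $j_{a+2}$, and the latter crosses $j$.

*Step 4: removing a coordinate.* Suppose first that $k$ crosses $j_{a-1}$ and is adjacent to it. Then $k$ does not cross 2. For otherwise, by (α), it would separate $j$ from both 1 and 3, forcing $m=1$ and $j_{a-1}=1$, which $k$ does not cross. By Step 2, $k$ lies on side 0 of 2, and replacing $j$ by $k$ in the path yields a fork without $j$. No member of this fork lies on side 1 of $j$, by the end of Step 3. This contradicts (P).

Otherwise no member of $W$ involves the product of $k$ and $j_{a-1}$. Consider the majority-closed face $F=\{y_j=y_k\}$. It contains the chosen subcube, so the terminals still cross.

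Each $i\in X$ still takes the value 1 on $F$. If $i$ is not on side 1 of $k$, use an output with $(y_i,y_k)=(1,0)$. If it is, then $i$ equals or crosses $j$, and we use an output with $y_i=y_j=1$.

The only nonconstant coordinates merged on $F$ are $j$ and $k$. To see this, recall from Lemma 2.4(i) that $\mathcal Y$ is defined by two-literal clauses. Passing to $F$ adds the implication $y_k\le y_j$. Two nonconstant literals are equivalent only if they lie on a common cycle of implications. A new cycle uses only literals between $j$ and $k$, or only their negations, and nothing lies strictly between them.

Consequently each link either does not cross on $F$ or keeps its coefficient. For the two links at $j$, this holds because $jj_{a+1}$ never crossed and $kj_{a-1}$ contributes nothing. The path survives, so by the second observation $F$ has a fork. It also has fewer coordinates, a contradiction. □

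## 7. The classification, and what it says about standard tasks

*Proof of Theorem 1.2.* Suppose (e) holds. Theorem 4.1 gives (c), and so (d). Proposition 4.2 gives (b), the regret bound, and hence (a).

Suppose (e) fails. If $L$ is not median, it is not modular by Lemma 3.2, and Theorem 3.1 refutes (a) and (d). If $L$ is median and $W$ is not quadratic, Lemma 2.4(iv) gives a three-dimensional subcube on which $W$ is not quadratic; a subcube is a face. If $W$ is quadratic and there is a fork, Theorem 6.1 gives a face that is a claw or a fan.

In these last two cases, Proposition 5.2 and Lemma 5.1 give an ambiguous score on the face, and a four-point distribution with $H_W<2H_L$ there. Passing to a majority-closed face changes neither risk, by Lemmas 2.3 and 2.4(v). So (a) and (d) fail. In every case (b) fails too, by Lemma 2.2. □

By Lemma 2.2, when consistency fails, every decoder errs at some fully supported distribution with a single Bayes output.

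**Corollary 7.1** (tasks that no compatible features repair)**.** *No loss-compatible $W$ is consistent for the Hamming or Kendall distance on the permutations of three or more items. The same holds for the edge-Hamming distance on the spanning trees of a connected simple graph with a cycle.*

*Proof.* Cyclically shift three items and fix the rest. These three permutations have no median in either metric. For trees, take a connected spanning subgraph with one cycle, and delete three edges of the cycle in turn. A median of the resulting trees would be their majority, which contains the cycle. Apply Theorem 3.1. □

**Corollary 7.2** (hierarchies and matchings)**.** *Use affine scores and a Hamming loss with positive weights.*

(i) *For the ancestor-closed subsets of a rooted forest, the surrogate is consistent if and only if each tree has at most two leaves.*

(ii) *For all matchings of a graph, the surrogate is inconsistent if and only if deleting some three disjoint edges leaves a component that meets all three. It is consistent on paths and cycles of any length, and on $K_{m,n}$ exactly when $\min(m,n)\le2$.*

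*Proof.* Both output sets are majority-closed.

In (i), two nodes are adjacent when they are comparable, and cross otherwise. Three leaves and their root form a fork. Conversely, the terminals of a fork are three incomparable nodes of one tree.

In (ii), two edges cross when they are disjoint. Otherwise each lies on side 0 of the other, so nothing is separated. The stated condition is then Definition 1.1. □

*Remark* 7.3 (the median sub-question). On a median metric, (e) can fail only if three coordinates pairwise cross, which takes eight outputs. The cube of [2] therefore attains the least cardinality asked for in [1, §7.2]. On that cube there is no room for a fork, so a loss-compatible $W$ is consistent exactly when it is quadratic.

## 8. What remains

8.1. **Modular metrics that are not median.** These have no representation (3), so §§4–6 do not apply. The loss matrices of $K_{2,3}$ and $K_{3,3}$ are invertible, so (1) forces free scores on them, and compatible features cannot remove the witness of [1]. We do not know whether distributions of bounded support decide consistency for all modular metrics and all loss-compatible features.

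8.2. **Features that do not contain the loss.** Without (1), outputs need not be vertices of $P$, and the proof of $H_W\le2H_L$ no longer applies. Whether such a feature map can be consistent for a non-modular metric is not settled here.

## 9. Verification

All proofs are on the page; none depends on a computation, and none has been machine-checked. Beyond linear-programming duality and elementary facts about polytopes, graphs and two-literal clauses, Theorems 1.2 and 3.1 quote only the representation (3) and Lemma 2.4(i).

## References

[1] Korea Superintelligence Labs, *Six outputs suffice: unique-Bayes counterexamples to Fisher consistency of the structured-SVM surrogate on modular metrics*, preprint, 2026.

[2] J. Fei and J. Luo, *Common geodesics do not guarantee Fisher consistency of the structured SVM: minimal counterexamples and a tree-metric classification*, arXiv:2608.27203, 2026.

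[3] A. Nowak-Vila, A. Rudi and F. Bach, *On the consistency of max-margin losses*, AISTATS 2022, PMLR **151**, 4612–4633.

[4] B. Taskar, C. Guestrin and D. Koller, *Max-margin Markov networks*, Advances in Neural Information Processing Systems **16** (2003).

[5] I. Tsochantaridis, T. Joachims, T. Hofmann and Y. Altun, *Large margin methods for structured and interdependent output variables*, Journal of Machine Learning Research **6** (2005), 1453–1484.

[6] A. Osokin, F. Bach and S. Lacoste-Julien, *On structured prediction theory with calibrated convex surrogate losses*, Advances in Neural Information Processing Systems **30** (2017).

[7] J. Finocchiaro, R. M. Frongillo and B. Waggoner, *An embedding framework for the design and analysis of consistent polyhedral surrogates*, Journal of Machine Learning Research **25** (2024), no. 63, 1–60.

[8] F. R. McMorris, H. M. Mulder and F. S. Roberts, *The median procedure on median graphs*, Discrete Applied Mathematics **84** (1998), 165–181.

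[9] L. Bénéteau, J. Chalopin, V. Chepoi and Y. Vaxès, *ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians*, arXiv:2206.03587.

[10] H.-J. Bandelt and V. Chepoi, *Metric graph theory and geometry: a survey*, Contemporary Mathematics **453** (2008), 49–86.

[11] M. van de Vel, *Theory of Convex Structures*, North-Holland, 1993.

[12] K. A. Baker and A. F. Pixley, *Polynomial interpolation and the Chinese remainder theorem for algebraic systems*, Mathematische Zeitschrift **143** (1975), 165–174.

[13] H.-J. Bandelt and J.-P. Barthélemy, *Medians in median graphs*, Discrete Applied Mathematics **8** (1984), 131–142.

[14] L. Danzer and B. Grünbaum, *Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee*, Mathematische Zeitschrift **79** (1962), 95–99.
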